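\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{exam}{Example}

\begin{document}
\title{\LARGE \bf A Short Proof of Consensus under\\ Random Asynchronous Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a distributed coordination algorithm (DCA) with random asynchronous iterations, a random set of agents performs an averaging step at each time. Chen, Xia, Cao and L\"u gave conditions under which such an algorithm reaches consensus on any rooted graph, although the graph may be periodic and the update probabilities may depend on the entire past. This paper proves their theorem in full by one induction on the nodes. A root is held still until its value has influenced its own strongly connected component. From then on the influence cannot be lost, and it spreads to the rest of the network. The proof relies on no outside result and gives an explicit exponential rate.
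\end{abstract}

\section{Introduction}

A distributed coordination algorithm (DCA) lets the agents of a network approach a common value by repeatedly averaging the values of their neighbors \cite{DeGroot}. Whether they succeed depends on the schedule as well as on the weights. The same stochastic matrix can produce consensus when all agents update together and fail to do so when they take turns \cite{XiaCao}.

In 2014, Xia and Cao showed that a scrambling matrix produces consensus under every schedule in which each agent updates at bounded intervals \cite{XiaCao}. In 2018, Chen, Xia, Cao and L\"u showed that a rooted graph is enough for a large class of random schedules, which need be neither independent nor Markovian \cite[Theorem 1]{CXCL}. Their proof has seven lemmas. It reduces consensus to the decay of an ergodic coefficient, bounds the transition probabilities of the schedule in reversed time, and unfolds a component of the graph into a labelled cycle. Two random walkers on this cycle are compared with an auxiliary pair, whose distance is controlled by a separate convergence rate theorem. This is repeated for every pair of agents to obtain a scrambling product.

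We follow a different and well-established plan, which is to exhibit a product with a positive column. The contraction caused by such a column is classical \cite{Seneta}, and following the support of a column through time is a standard device (see, e.g., \cite{Nowak}). In 2015, Chevalier, Hendrickx and Jungers observed that, under independent and identically distributed (i.i.d.) switching, the recurrence of one product with a positive column gives almost sure consensus \cite{CHJ}. They also noted that a spanning tree supplies such a product when all diagonal entries are positive. The work closest to ours is that of Qin, Cao and Anderson on periodic networks \cite{QCA17}, \cite{QCA20}. They obtain a positive column by activating the agents one at a time, in the order of the levels of a spanning tree, and in \cite{QCA20} they deduce convergence from a decrease in expectation over a fixed number of steps. We borrow both the idea of a tree order and this last step.

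Under the hypotheses of \cite{CXCL}, however, it may be impossible for any agent to update alone, and an unwanted simultaneous update can erase the value that is being propagated. The contributions of this paper are the following:
\begin{itemize}
\item[a)] We show that, if the nodes of a root component are listed first, the only update that can do harm is an early update of the first node. The theorem of \cite{CXCL} then follows from one induction, without time reversal, random walks, ergodic coefficients or an enumeration of pairs.
\item[b)] The argument gives convergence of almost every sample path, with an explicit bound on the expected disagreement.
\end{itemize}

Section \ref{se:2} fixes the notation and the model. Section \ref{se:3} states the theorem, and Section \ref{se:4} lays out the steps of its proof. Section \ref{se:5} traces them on small networks, and Section \ref{se:6} concludes. The complete proof is in the appendix.

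\section{Preliminaries and Problem Formulation}\label{se:2}

\subsection{Preliminaries}

Let $V=\{1,\dots,N\}$ with $N\geq2$, the case $N=1$ being trivial. Let $A=(a_{ij})_{i,j=1}^N$ be a stochastic matrix, that is, a nonnegative matrix with unit row sums, and let $\delta\in(0,1]$ be its smallest positive entry. Node $j$ is a \emph{neighbor} of node $i$ if $a_{ij}>0$, and in that case the graph $\mathcal{G}(A)$ has an edge from $j$ to $i$. A \emph{root} is a node from which all other nodes can be reached, and $\mathcal{G}(A)$ is \emph{rooted} if it has a root.

By a \emph{root component} we mean a nonempty set of roots that induces a strongly connected subgraph, where a single node counts only if it has a self-loop. Maximality is not required. In a rooted graph the set of all roots is a root component, because every node has a neighbor and every neighbor of a root is a root.

Write $\mathbf{1}$ for the vector of ones, $e_j$ for the $j$th unit vector, and
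$$\Delta(x)=\max_i x_i-\min_i x_i .$$
If $C$ is a nonnegative matrix whose rows all sum to $c$, then each entry of $Cx$ lies in $[c\min_i x_i,\,c\max_i x_i]$, so that
\begin{equation}\label{eq:rows}
\Delta(Cx)\leq c\,\Delta(x).
\end{equation}

\subsection{Problem Formulation}

For $\sigma\subseteq V$, let $A_\sigma$ be the matrix whose $i$th row is that of $A$ if $i\in\sigma$, and that of the identity otherwise. Given an initial vector $x(1)\in\mathbb{R}^N$ and random sets $\sigma_1,\sigma_2,\ldots\subseteq V$, the asynchronous DCA is
\begin{equation}\label{eq:dca}
x(k+1)=A_{\sigma_k}x(k),\qquad k\geq1 .
\end{equation}
Node $i$ \emph{updates} at time $k$ if $i\in\sigma_k$. Every $A_\sigma$ is stochastic, so the intervals $[\min_i x_i(k),\max_i x_i(k)]$ are nested and $\Delta(x(k))$ never increases.

A \emph{history} at time $k$ is a value $h$ of $(\sigma_1,\dots,\sigma_{k-1})$ that has positive probability. It determines $x(k)$. In \cite{CXCL}, almost sure consensus is defined by the requirement that
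\begin{equation}\label{eq:def}
\lim_{k\to\infty}\mathbb{P}\Bigg(\sum_{j=1}^N\Big|x_j(k)-\frac1N\sum_{i=1}^N x_i(k)\Big|^2\geq\varepsilon\Bigg)=0
\end{equation}
for all $\varepsilon>0$ and all $x(1)$.

\section{Conditions for Random Asynchronous Consensus}\label{se:3}

The five hypotheses below are those of \cite[Theorem 1]{CXCL}, whose conclusion is (\ref{eq:def}).

\begin{theo}\label{th:1}
Assume the following.
\begin{itemize}
\item[a)] The graph $\mathcal{G}(A)$ has a root.
\item[b)] For some $\alpha>0$, each of the probabilities $\mathbb{P}(\sigma_k=\sigma\,|\,h)$, with $h$ a history at time $k$, is either zero or at least $\alpha$.
\item[c)] The family $\mathscr{I}_k=\{\sigma:\mathbb{P}(\sigma_k=\sigma\,|\,h)>0\}$ is the same for all histories $h$ at time $k$.
\item[d)] For some integer $q\geq1$ and all $k$, each node belongs to a member of $\mathscr{I}_k\cup\dots\cup\mathscr{I}_{k+q-1}$.
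\item[e)] For some root component $\chi$, all $j\in\chi$ and all $k$, the family $\mathscr{I}_k^j=\{\sigma\in\mathscr{I}_k:j\in\sigma\}$ is nonempty and
$$\chi\cap\bigcap_{\sigma\in\mathscr{I}_k^j}\sigma=\{j\}.$$
\end{itemize}
Put $L=(N-1)q$. Then, for every $x(1)$ and every $n\geq0$, the DCA (\ref{eq:dca}) satisfies
\begin{equation}\label{eq:rate}
\mathbb{E}\,\Delta(x(nL+1))\leq\big(1-(\alpha\delta)^L\big)^n\,\Delta(x(1)).
\end{equation}
Moreover, with probability one $x(k)\to\xi\mathbf{1}$ for a random scalar $\xi$. In particular, (\ref{eq:def}) holds.
\end{theo}

Conditions b) and c) allow us to prescribe the next update set within $\mathscr{I}_k$, at the cost of a factor $\alpha$ in probability. Condition d) allows us to make any given node update within $q$ steps. Condition e) allows us to make one given node of $\chi$ update while another given node of $\chi$ stays still. None of them controls what the remaining nodes do at that moment.

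The phrase ``strongly connected component'' in condition e) of \cite{CXCL} can be read as the whole set of roots or as a strongly connected part of it. Our definition covers both readings. \emph{Example} \ref{ex:loop} in the appendix shows why a single node needs a self-loop.

\section{Technical Skeleton}\label{se:4}

First, we put the nodes in a suitable order.

\begin{lemm}\label{lem:order}
Let $\chi$ be a root component with $l$ nodes. Starting from any node of $\chi$, the nodes can be numbered so that $\chi=\{1,\dots,l\}$, every node $i\geq2$ has a neighbor smaller than $i$, and node $1$ has a neighbor in $\chi$.
\end{lemm}

Second, we describe schedules that carry the value of node $1$ to all other nodes. Fix such a numbering. Cut a sequence of $L=(N-1)q$ subsets of $V$ into $N-1$ consecutive blocks of length $q$, indexed by $m=2,\dots,N$. Call the sequence a \emph{sweep} if, for each $m$,
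\begin{itemize}
\item[i)] some set in block $m$ contains $m$;
\item[ii)] if $m\leq l$, no set in block $m$ contains $1$.
\end{itemize}
The sets are otherwise arbitrary.

\begin{lemm}\label{lem:sweep}
If $s_1,\dots,s_L$ is a sweep and $B=A_{s_L}\cdots A_{s_1}$, then $\Delta(Bx)\leq(1-\delta^L)\Delta(x)$ for all $x\in\mathbb{R}^N$.
\end{lemm}

Finally, conditions b)--e) show that, after any history, the next $L$ update sets form a sweep with probability at least $\alpha^L$. Taking expectations gives \emph{Theorem} \ref{th:1}.

\section{Numerical Examples}\label{se:5}

In the first example no agent ever updates alone.

\begin{exam}
Take \cite[Example 1]{CXCL} with nodes $2$ and $3$ interchanged, so that
$$A=\begin{pmatrix}0&0&1&0\\1&0&0&0\\0&1&0&0\\0&1&0&0\end{pmatrix},$$
and let the $\sigma_k$ be i.i.d.\ and uniform on the three sets $\{1,2,4\}$, $\{1,3,4\}$, $\{2,3\}$. The hypotheses hold with $\chi=\{1,2,3\}$, $q=1$ and $\alpha=1/3$. The sequence $\{2,3\},\{2,3\},\{1,2,4\}$ is a sweep, and it acts by
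$$(a,b,c,d)\mapsto(a,a,b,d)\mapsto(a,a,a,d)\mapsto(a,a,a,a).$$
Node $1$ updates in the last step, but by then its neighbor already holds the value $a$. By (\ref{eq:rate}), the expectation of $\Delta$ is multiplied by at most $26/27$ every three steps.
\end{exam}

The second example shows that the length $L$ cannot be reduced in general when $q=1$.

\begin{exam}
Let $a_{i,i-1}=1$, with indices modulo $N$, and let the $\sigma_k$ be i.i.d.\ and uniform on all subsets of $V$. The hypotheses hold with $\chi=V$ and $L=N-1$. A product $B$ of $t$ matrices $A_\sigma$ has entries in $\{0,1\}$, and its $j$th column vanishes outside the rows $j,\dots,j+t$. If $t<N-1$, any nonzero column $Be_j$ therefore has $\Delta(Be_j)=1=\Delta(e_j)$. Hence no product shorter than $L$ is a strict contraction for $\Delta$.
\end{exam}

\section{Conclusions}\label{se:6}

The consensus theorem of Chen, Xia, Cao and L\"u has been derived from one deterministic observation. If the nodes update in a tree order that begins with a root component, and the first node waits until that component is finished, then the product has a positive column whatever other updates take place. Randomness serves only to make such schedules recur. The bound (\ref{eq:rate}) counts a single schedule in each window, and we do not claim that the resulting rate is sharp.

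\appendix

\subsection{Examples}

\begin{exam}\label{ex:loop}
Let $N=2$, $a_{12}=a_{21}=1$, and $\sigma_k=V$ for all $k$. The two agents exchange their values forever. Conditions a)--d) hold, and e) would hold too if the set $\{1\}$, which has no self-loop, were admitted as $\chi$.
\end{exam}

\subsection{Technical Details}

\textbf{Proof of Lemma \ref{lem:order}:}
Let $r\in\chi$. List the nodes of $\chi$ by increasing distance from $r$ in the subgraph induced by $\chi$, and then the remaining nodes by increasing distance from $\chi$. These distances are finite because $\chi$ is strongly connected and consists of roots. Each node other than $r$ comes after its predecessor on a shortest path, which is one of its neighbors. Node $r$ has a neighbor in $\chi$ by strong connectivity if $l\geq2$, and by its self-loop if $l=1$. \hfill$\square$

\medskip
\textbf{Proof of Lemma \ref{lem:sweep}:}
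Apply $A_{s_1},\dots,A_{s_L}$ in turn to the vector $e_1$. All values remain nonnegative. A node that does not update keeps its value, and a node that updates gets a positive value whenever one of its neighbors has one.

We show by induction that nodes $1,\dots,m$ are positive at the end of block $m$. Suppose that the nodes of $S=\{1,\dots,m-1\}$ are positive when block $m$ begins, as is the case for $m=2$. Every node of $S$ that updates during this block has a neighbor in $S$. For a node $i\geq2$ this is its smaller neighbor. Node $1$ can update only if $m>l$, and then its neighbor in $\chi$ lies in $S$. Hence all of $S$ stays positive throughout the block. Node $m$ also has a neighbor in $S$, so it is positive from its first update in the block until the block ends. This completes the induction.

Thus all entries of $Be_1$ are positive. They are at least $\delta^L$, because the positive entries of each factor of $B$ are at least $\delta$. The matrix $C=B-\delta^L\mathbf{1}e_1^T$ is therefore nonnegative, with row sums $1-\delta^L$. Since $Bx$ and $Cx$ differ by a multiple of $\mathbf{1}$, inequality (\ref{eq:rows}) gives $\Delta(Bx)=\Delta(Cx)\leq(1-\delta^L)\Delta(x)$. \hfill$\square$

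\medskip
\textbf{Proof of Theorem \ref{th:1}:}
Number the nodes by \emph{Lemma} \ref{lem:order}, with $\chi$ as in e), and fix $k$. We choose sets $s_\tau\in\mathscr{I}_\tau$, $k\leq\tau<k+L$, that form a sweep. In a block $m\leq l$, condition e) with $j=m$ provides, at each time, a set that contains $m$ and not $1$. In a block $m>l$, condition d) provides, at some time, a set that contains $m$, and at the other times we take any member of $\mathscr{I}_\tau$.

Let $h$ be a history at time $k$. By b), c) and the chain rule, the event that $\sigma_\tau=s_\tau$ at all these $L$ times has probability at least $\alpha^L$ given $h$. On this event \emph{Lemma} \ref{lem:sweep} applies, and outside it $\Delta$ does not increase. Hence
$$\mathbb{E}\big[\Delta(x(k+L))\,\big|\,h\big]\leq(1-\alpha^L\delta^L)\,\Delta(x(k)).$$
Averaging over $h$ and iterating gives (\ref{eq:rate}).

The nonincreasing sequence $\Delta(x(k))$ has a nonnegative limit, whose expectation is zero by (\ref{eq:rate}). So, with probability one, the nested intervals $[\min_i x_i(k),\max_i x_i(k)]$ shrink to a point $\xi$, and $x(k)\to\xi\mathbf{1}$. The sum in (\ref{eq:def}) then tends to zero with probability one, and therefore in probability. \hfill$\square$

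\subsection{A Corollary of the Proof}

Conditions b)--e) were used only to bound the probability of a sweep, so they can be replaced by a single hypothesis.

\begin{coro}\label{co:1}
Let $\chi$ be a root component, $r\in\chi$, $p>0$, and let $q\geq1$ be an integer. Suppose that, for every $j\neq r$, every $k$ and every history at time $k$, the following event has conditional probability at least $p$: node $j$ updates at one of the times $k,\dots,k+q-1$ and, if $j\in\chi$, node $r$ updates at none of them. Then the conclusions of \emph{Theorem} \ref{th:1} hold with $p^{N-1}\delta^L$ in place of $(\alpha\delta)^L$.
\end{coro}

\emph{Proof:} Number the nodes starting from $r$. Conditioning on the history at the beginning of each block in turn shows that, after any history, the next $L$ sets form a sweep with probability at least $p^{N-1}$. The rest of the proof of \emph{Theorem} \ref{th:1} is unchanged. \hfill$\square$

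This also covers the two variants in \cite[Corollaries 1 and 4]{CXCL}, which keep a) and b) but drop c). In the first, a root $r$ has a self-loop, and after any history each node has a positive probability of updating within $q$ steps. Here one takes $\chi=\{r\}$ and $p=\alpha^q$. In the second, every singleton is a possible update set after any history. Here one takes for $\chi$ the set of all roots, with $q=1$ and $p=\alpha$.

\end{document}
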